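# The Cost of Conditional Sampling in Cyclic Networks of Invertible Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what conditional samplers can achieve when the constraints of a plan skeleton cannot be ordered into a sampling network. We count the sampler and test calls needed to satisfy every constraint to tolerance $\epsilon$ without doing arithmetic on samples. We assume a connected network of transversally intersecting $C^1$ constraints on $d$-dimensional parameters, in which each constraint can be inverted for each of its parameters.

Suppose the constraints are binary, form a loop with a hyperbolic return map, and are affine or restricted to a small neighborhood of the solution. We prove that the optimal count is $\epsilon^{-\alpha+o(1)}$, with an explicit exponent $\alpha$ that can take any value in $\{0\}\cup(1,d]$. If instead some constraint has at least three parameters, $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$ calls suffice, given tests with adjustable tolerance. For almost every Jacobian of such a network, $O(\log(1/\epsilon))$ calls suffice without those tests. All constants depend on the network.

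## 1 Introduction

Robots that close kinematic chains or repeat a motion must satisfy equality constraints that refer back to one another. Garrett et al. (2018) showed how to meet equality constraints using one black-box *conditional sampler* per constraint. Their analysis requires a *sampling network*, an ordering in which each parameter is chosen once, from parameters chosen earlier. They observed that the equations $x+y=0$ and $x-y=1$ already have no such ordering.

We ask how much of this restriction is necessary. Nothing in their framework prevents a parameter from being chosen many times, and a physical system only needs constraints to hold within a tolerance $\epsilon$. Plain rejection achieves this with $O(\epsilon^{-d})$ samples of each $d$-dimensional parameter. The question is how much better the conditional samplers can do. We consider connected, transversal networks whose constraints can be inverted for each of their parameters.

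Our first result is a lower bound for *loops* of binary constraints. Let $\lambda_1,\dots,\lambda_d$ be the logarithms of the moduli of the eigenvalues of the linearized map around the loop. Suppose that none is zero, and that the constraints are affine or restricted near the solution. Then the best algorithm makes $\epsilon^{-\alpha+o(1)}$ calls, where

$$\alpha=\min_{s\in\mathbb R}\ \sum_{i=1}^d\max(0,\,1+s\lambda_i). \tag{1}$$

When such a loop preserves volume, $\alpha=d$, and rejection is essentially optimal.

Our second result is that only loops can be this hard. One constraint on three parameters lets the samplers imitate vector addition. We use this to solve any network containing such a constraint in polylogarithmically many calls, provided that tests accept a tolerance as input. Adding a constraint to a loop can therefore make it exponentially easier. For scalar parameters, the only networks that can need more than polylogarithmically many calls are loops of gain $-1$, such as the two equations above.

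These bounds concern the dependence on $\epsilon$ for a fixed skeleton. Their constants can grow exponentially with the size of the network.

## 2 Related Work

Garrett et al. (2020) extended conditional sampling to PDDLStream and proved their algorithms complete relative to the values that the samplers can generate. Ortiz-Haro et al. (2021) learn orders in which to assign groups of parameters, discarding steps that add more independent equations than degrees of freedom. Shaw et al. (2024) give finite sample bounds for the motion planning subproblem. We know of no earlier bound, beyond that of rejection, on the number of conditional sampler calls for skeletons without a sampling network.

Cyclic constraints are usually handled numerically. Yakey et al. (2001) close chains by random descent, and Shen et al. (2024) refine sampled values by gradient methods. Lewis and Malick (2008) prove linear convergence of alternating projections onto transversal manifolds. These methods need arithmetic on values or nearest-point projections. Nonlinear Jacobi and Gauss–Seidel iterations (Ortega and Rheinboldt 1970) need only conditional samplers, but can diverge at a transversal solution.

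Liu et al. (2026) prove lower bounds for sampling-based reachability and relate its cost to volume expansion. In our problem, the algorithm also chooses the direction and the number of iterations, which leads to the minimization in (1).

We borrow several techniques. The volume estimate uses invariant cones (Katok and Hasselblatt 1995). The difference operation is the quasigroup term of Mal'cev (1954), and adding differences of samples is the basic move of differential evolution (Storn and Price 1997). Our periodic algorithm is an integer form of polynomial extrapolation (Cabay and Jackson 1976). Our multiscale algorithm combines pattern search (Kolda et al. 2003), successively finer nets as in the Solovay–Kitaev algorithm (Dawson and Nielsen 2006), and the random thresholds of Călinescu et al. (2005). Theorem 5 adapts the generic group argument of Shoup (1997).

## 3 Invertible Constraint Networks

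### 3.1 Networks

We fix a plan skeleton and write its continuous parameters in coordinates.

**Definition 1.** A *network* has parameters $z_1,\dots,z_n$ with bounded open domains $Z_j\subset\mathbb R^d$, and constraints $F_1=0,\dots,F_m=0$. Each $F_i$ is a $C^1$ function of some of the parameters, with values in $\mathbb R^d$. The network is *invertible* if, for some $\Lambda\ge1$, changing one argument of any $F_i$ from $a$ to $b$ changes its value by at least $|a-b|/\Lambda$ and at most $\Lambda|a-b|$.

Invertibility holds on small domains around any point where each $F_i$ has a nonsingular derivative in each of its arguments. Examples include scalar equations with nonzero partial derivatives, compositions of rigid poses, and the kinematic constraint of a nonsingular six-joint arm. A constant of the problem may be substituted into the constraints. If the samplers accept other values in its place, it is instead a parameter with a unary constraint.

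**Standing assumptions.** The network is invertible and connected. It has a solution at which the Jacobian of $F=(F_1,\dots,F_m)$ is surjective, so the constraints intersect transversally. Except in examples, we translate this solution to the origin.

### 3.2 Samplers and Tests

A *sample* is an opaque token for a value of one particular parameter.

**Definition 2.** An algorithm may make three kinds of *calls*.

- SAMPLE$(j)$ returns a *seed*, an independent uniform sample from $Z_j$.
- SOLVE$(i,j)$ takes samples for the other arguments of $F_i$. It returns the unique $z_j\in Z_j$ that makes $F_i=0$, or fails if there is none.
- TEST$(i,T)$ takes samples for all arguments of $F_i$ and reports whether $|F_i|\le T$.

The SOLVE calls are the conditional samplers. Tests differ from those of Garrett et al. (2018) in accepting a tolerance $T$. Of our algorithms, only the multiscale algorithm uses $T\ne\epsilon$.

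**Definition 3.** An *$\epsilon$-solution* is a tuple of samples with $|F_i|\le\epsilon$ for every $i$. The *cost* $N(\epsilon)$ is the least number of calls within which some algorithm returns an $\epsilon$-solution with probability at least $1/2$.

The algorithm may be randomized and tailored to the network. For upper bounds, any constant probability of success suffices, since a run can be tested and repeated.

### 3.3 Network Types

**Definition 4.** A network is *coupled* if some constraint has at least three parameters. It is a *loop* if all constraints are binary and their multigraph has exactly one cycle, possibly with trees attached.

Transversality gives $m\le n$. Hence every other network is a tree of binary constraints with at most one unary constraint. Such a tree has a sampling network and cost $O(1)$.

In a loop, let $z_1$ lie on the cycle. Calling SOLVE once along each edge of the cycle defines the *return map* $f$, a local diffeomorphism with $f(0)=0$. Going the other way computes $f^{-1}$. We call $M=Df(0)$ the *gain*. Transversality says that $1$ is not an eigenvalue of $M$. The loop is *hyperbolic* if no eigenvalue has modulus $1$.

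## 4 Example Networks

### 4.1 Two Lines

The constraints $x+y=0$ and $x-y=1$ form a loop with return map $x\mapsto1-x$. Its gain is $-1$, so going around the loop never helps. Theorem 2 gives cost $\Theta(1/\epsilon)$.

### 4.2 Periodic Motion

Suppose a motion takes a planar state $z_1$ to $z_2=\operatorname{diag}(2,\tfrac14)z_1$, and we require $z_2=z_1$. Forward laps improve one coordinate and spoil the other. Theorem 1 gives cost $\epsilon^{-3/2+o(1)}$, compared with $\epsilon^{-2}$ for rejection.

If the two coordinates were separate parameters, they would form two scalar loops, each of logarithmic cost. Grouping degrees of freedom into one variable can thus raise the cost exponentially.

### 4.3 Repeated Stroke

An object must be moved from $0$ to $x_*\ne0$ by two identical strokes $u$:

$$x_0=0,\qquad x_1=x_0+u,\qquad x_2=x_1+u,\qquad x_2=x_*. \tag{2}$$

This network is coupled. Its samplers can add and subtract, while its solution requires halving. Theorem 4 nevertheless gives polylogarithmic cost.

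## 5 Loops

Order the exponents of $M$ as $\lambda_1\ge\dots\ge\lambda_d$, and put $\sigma_k=\lambda_1+\dots+\lambda_k$. Call $k$ a *gap* if $k\in\{0,d\}$ or $\lambda_k>\lambda_{k+1}$. Conditions below that mention $\lambda_0$ or $\lambda_{d+1}$ are to be omitted.

### 5.1 Seeds and Orbits

We first show that a loop cannot combine different seeds.

**Lemma 1.** *In a loop, every sample of $z_1$ obtained within $N$ calls has the form $f^t(y)$ with $|t|\le N$ and all intermediate iterates in $Z_1$. Here $y$ is the image of a seed along a simple path to $z_1$. The probability that a given seed has such an image in a measurable set $G$ is $O(\operatorname{vol}G)$.*

*Proof.* Each SOLVE call has one input, so every sample descends from one seed along a walk. Crossing an edge and immediately crossing back restores the value, by uniqueness. Delete all such pairs of steps. What remains is a simple path to $z_1$ followed by laps in one direction.

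There are at most two simple paths from any parameter to $z_1$. If $F_i(a,b)=F_i(a',b')=0$, invertibility gives $|a-a'|\le\Lambda^2|b-b'|$. The map along each path therefore has a Lipschitz inverse, which gives the probability bound. ∎

Next we measure the set of points whose orbits approach the solution.

**Lemma 2.** *Let $k$ be a gap and let $\delta>0$ be sufficiently small. There are a splitting $y=y_++y_-$ into components of dimensions $k$ and $d-k$, a norm $\|y\|=\max(\|y_+\|,\|y_-\|)$, and a $C^1$ map $g:\mathbb R^d\to\mathbb R^d$ equal to $f$ near $0$, with the following properties. Write $K=\{y:\|y_-\|\le\|y_+\|\}$.*

1. *If $y\in K$, then $g(y)\in K$ and $\|g(y)\|\ge e^{\lambda_k-\delta}\|y\|$.*
2. *If $g(y)\notin K$, then $\|g(y)\|\le e^{\lambda_{k+1}+\delta}\|y\|$.*
3. *For each $b>0$ there is $c>0$ such that, for all $t\ge0$ and $\epsilon>0$, the set*
$$H(t,\epsilon)=\{y:\|y_-\|\le b,\ \|g^t(y)_+\|\le\epsilon\}$$
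*has volume between $c\,\epsilon^ke^{-t(\sigma_k+\delta)}$ and $c\,\epsilon^ke^{-t(\sigma_k-\delta)}$.*

*Proof.* Take $2\delta<\lambda_k-\lambda_{k+1}$. Let $E_+$ and $E_-$ be the invariant subspaces of $M$ for the first $k$ and the remaining eigenvalues. Choose norms in which $M$ stretches $E_+$ by at least $e^{\lambda_k-\delta/2}$ and $E_-$ by at most $e^{\lambda_{k+1}+\delta/2}$. Cutting off $f(y)-My$ outside a small ball gives a map $g$ with $\|Dg-M\|\le\beta$ everywhere, where $\beta$ is as small as we like.

Let $\|A-M\|\le\beta$. For small $\beta$, every vector $v$ satisfies $\|(Av)_-\|\le e^{\lambda_{k+1}+\delta}\|v\|$. Every $v\in K$ also satisfies $\|(Av)_+\|\ge e^{\lambda_k-\delta}\|v\|$, and so $Av\in K$. We can write $g(y)-g(y')=A(y-y')$, where $A$ is an average of derivatives of $g$. Taking $y'=0$ proves properties 1 and 2.

Now fix $y_-$ and let $\phi(y_+)=g^t(y)_+$. Differences in $E_+$ remain in $K$, so

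$$\|\phi(a)-\phi(a')\|\ge e^{t(\lambda_k-\delta)}\|a-a'\|.$$

Thus $\phi$ is an injective local diffeomorphism with closed image, and hence a diffeomorphism of $E_+$.

The derivatives along an orbit carry $E_+$ through a sequence of $k$-planes in $K$. Identify each plane with $E_+$ by projection. Each step is then a linear map within $\beta$ of $M|_{E_+}$. For small $\beta$, it follows that $|\det D\phi|$ lies between $e^{t(\sigma_k-\delta)}$ and $e^{t(\sigma_k+\delta)}$. Changing variables and integrating over $y_-$ proves property 3. ∎

### 5.2 The Cost of a Loop

**Theorem 1.** *Consider a hyperbolic loop whose constraints are affine, or whose domains are restricted to a sufficiently small neighborhood of the solution. Then $N(\epsilon)=\epsilon^{-\alpha+o(1)}$, with $\alpha$ as in (1).*

*If all $\lambda_i$ have the same sign, then $\alpha=0$ and $N(\epsilon)=\Theta(\log(1/\epsilon))$. Otherwise, the lower bound holds even if the algorithm sees every value and is charged only for seeds.*

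*Proof.* Put $\ell=\log(1/\epsilon)$. The Jacobian of $F$ is square and nonsingular. By the hypothesis, there is a constant $C$ such that every $\epsilon$-solution has $|z_1|\le C\epsilon$.

*Equal signs.* One of $f$ and $f^{-1}$ contracts near $0$, so $O(\ell)$ laps succeed with constant probability. Conversely, a SOLVE call divides the distance to the solution by at most $\Lambda^2$. Success within $N$ calls requires a seed within $C\Lambda^{2N}\epsilon$ of $0$. This has probability $O(N\Lambda^{2Nd}\epsilon^d)$, so $N=\Omega(\ell)$. From now on, assume that both signs occur.

*Upper bound.* Draw seeds of $z_1$ repeatedly, and take each one up to $\lceil\ell^2\rceil$ laps in both directions. After every lap, complete the tuple along a spanning tree and test it. The one omitted constraint is violated by $O(|z_1|)$. It therefore suffices to show that a set of seeds of volume at least $\epsilon^{\alpha+o(1)}$ comes within $\epsilon$ of $0$ in $O(\ell)$ laps.

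Fix $\gamma>0$. After reversing the loop if necessary, choose $s>0$ such that the sum in (1) is at most $\alpha+\gamma$ and no $1+s\lambda_i$ is zero. Let $k$ be the number of indices with $1+s\lambda_i>0$. Then $k$ is a gap, and the sum equals $k+s\sigma_k$. Apply Lemma 2 with $\delta<\gamma/s$ so small that

$$1+s(\lambda_k-\delta)>0>1+s(\lambda_{k+1}+\delta). \tag{3}$$

Choose $b\le1$ so that $g=f$, and all the calls succeed, when $\|y\|\le b$. Let $t=\lceil s\ell\rceil$, let $y\in H(t,\epsilon)$, and put $y^j=g^j(y)$ for $0\le j\le t$.

If $y^j\notin K$, then no earlier point is in $K$, so $\|y^j\|\le be^{j(\lambda_{k+1}+\delta)}$. By (3), this is at most $b$, and at most $\epsilon$ when $j=t$.

If $y^j\in K$, then all later points are in $K$, so $\|y^j\|\le\epsilon e^{-(t-j)(\lambda_k-\delta)}$. By (3), this bound tends to zero with $\epsilon$, uniformly in $j$. It equals $\epsilon$ when $j=t$.

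For small $\epsilon$, the sequence is therefore an orbit of $f$ that ends within $\epsilon$ of $0$. The volume of $H(t,\epsilon)$ is $\Omega(\epsilon^{k+s\sigma_k+s\delta})=\Omega(\epsilon^{\alpha+2\gamma})$. Since $\gamma$ was arbitrary, the upper bound follows.

*Lower bound.* Let $u$ be the number of positive exponents. Apply Lemma 2 with $k=u$ and small $\delta$. Under $g$, a nonzero point in $K$ has an unbounded forward orbit, and a point outside $K$ has no bounded backward orbit. Hence some closed ball $B$ around $0$, on which $f^{\pm1}$ are $C^1$, contains no two-sided orbit of $f$ except $\{0\}$. We require the restricted domain $Z_1$ to lie in $B$. For affine constraints, a ball of any size has this property.

For $t\ge0$, let $G_t$ be the set of $y$ with $y,f(y),\dots,f^t(y)\in B$ and $|f^t(y)|\le C\epsilon$. Fix any sufficiently small $\delta$. Let $B'$ be an open ball around $0$ on which the maps of Lemma 2 equal $f$, for every gap.

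By compactness, there is $t_0$ such that any point whose orbit stays in $B$ for $t_0$ steps in both directions lies in $B'$. For small $\epsilon$, the orbit of $y\in G_t$ stays in $B$ until time $t+t_0$. So $f^j(y)\in B'$ for $t_0\le j\le t$.

When $t>t_0$, this gives $f^{t_0}(G_t)\subseteq H(t-t_0,C'\epsilon)$ for suitable constants $C'$ and $b$. When $t\le t_0$, we have $\operatorname{vol}G_t=O(\epsilon^d)$. The Jacobian determinant of $f$ is bounded away from zero on $B$, so in both cases

$$\operatorname{vol}G_t\le C_\delta\,\epsilon^ke^{-t(\sigma_k-\delta)}\quad\text{for every gap }k. \tag{4}$$

Let $s_0=2d/\sigma_u$ and assume $\delta\le\sigma_u/2$. For $t=s\ell$ with $s\le s_0$, take $k$ to be the number of indices with $1+s\lambda_i>0$. Then (4) is at most $C_\delta\epsilon^{\alpha-s_0\delta}$. For $t>s_0\ell$, take $k=u$. These terms form a geometric series with sum $O(\epsilon^d)$.

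Since $\alpha\le d$ and $\delta$ is arbitrary, $\sum_t\operatorname{vol}G_t\le\epsilon^{\alpha-o(1)}$. The same holds for $f^{-1}$, which has the same $\alpha$. By Lemma 1, each seed has probability at most $\epsilon^{\alpha-o(1)}$ of having any descendant with $|z_1|\le C\epsilon$. A union bound over the seeds completes the proof. ∎

The sum in (1) is convex in $s$ and equals $d+s\sigma_d$ near $s=0$. Hence $\alpha=d$ exactly when $|\det M|=1$. When both signs occur, the sum exceeds $1$ for every $s$, so $\alpha>1$. The exponents $(a,-1,\dots,-1)$ with $0<a\le d-1$ give $\alpha=1+a$, so every value in $(1,d]$ occurs.

When $d=1$, the only loops that are not hyperbolic have gain $-1$.

**Theorem 2.** *Consider a scalar loop of gain $-1$ whose constraints are affine, or are $C^2$ and restricted to a sufficiently small neighborhood of the solution. Then $N(\epsilon)=\Theta(1/\epsilon)$.*

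*Proof.* Rejection gives the upper bound. As before, success requires $|z_1|\le C\epsilon$. On a small domain, $|f^{\pm1}(y)|\ge|y|-C'y^2$, so a lap increases $1/|y|$ by at most $2C'$. In the affine case this holds everywhere with $C'=0$.

Let $N\le c/\epsilon$ for a small constant $c$. By Lemma 1, success requires a seed whose image $y$ satisfies $1/|y|\ge1/(C\epsilon)-2C'N\ge1/(2C\epsilon)$. This has probability $O(N\epsilon)=O(c)$. ∎

## 6 Algorithms

We now turn to coupled networks. Assume that $F_1$ mentions $z_1,z_2,z_3$. We give two algorithms, PERIODIC and MULTISCALE.

### 6.1 Shared Subroutines

Both algorithms first draw one seed $\bar z_j$ per parameter. These *anchors* fill every input that we leave unspecified. With constant probability, they all lie within any prescribed distance of $0$.

For $j=1,2,3$, let $\psi_j$ solve $F_1$ for $z_j$ given the other two of these parameters, listed in order. For samples $a,b,c$ of $z_1$, define

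$$h(a,b,c)=\psi_1\big(\psi_2(c,\psi_3(b,\bar z_2)),\ \psi_3(a,\bar z_2)\big),\qquad \Delta(a,b)=\big|F_1(a,\bar z_2,\psi_3(b,\bar z_2))\big|.$$

Intuitively, $h$ adds $a-b$ to $c$, and $\Delta$ measures the distance from $a$ to $b$.

Let $\tau_j$ turn a sample of $z_1$ into a sample of $z_j$ by SOLVE calls along a fixed shortest path. Reversing the path computes $\tau_j^{-1}$. For a tuple $w=(w_1,\dots,w_n)$ of samples of $z_1$, define

$$\Phi(w)=\max_i|F_i(\tau_1(w_1),\dots,\tau_n(w_n))|.$$

Evaluating $h$, or comparing $\Delta$ or $\Phi$ with a threshold, takes $O(1)$ calls. We measure tuples by $\max_j|w_j|$.

**Lemma 3.** *After enlarging $\Lambda$, the following hold for every $\kappa>0$ and every sufficiently small $R>0$, when the anchors and arguments lie within $R$ of $0$.*

1. *$h(b,b,c)=c$, $h(a,b,b)=a$, and $|h(a,b,c)-(c+a-b)|\le\kappa|a-b|$.*
2. *$|a-b|/\Lambda\le\Delta(a,b)\le\Lambda|a-b|$, and $\Delta$ is $\Lambda$-Lipschitz in $a$. Here $a$ may be anywhere in $Z_1$.*
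3. *$\Phi$ is $\Lambda$-Lipschitz, and each $w$ is within $\Lambda\Phi(w)$ of a zero of $\Phi$.*

*Proof.* By the implicit function theorem, every SOLVE call succeeds near the origin and is $C^1$ in its inputs, including the anchors. The two identities for $h$ follow from uniqueness of outputs. The second gives $\partial_ah=I$ at the origin, so $\|\partial_ah-I\|\le\kappa$ nearby. Integrating from $b$ to $a$ and using the first identity proves property 1.

Property 2 is invertibility, because $F_1(b,\bar z_2,\psi_3(b,\bar z_2))=0$.

The function $\Phi$ is Lipschitz near the origin, being a maximum of norms of $C^1$ maps. Each $\tau_j$ has an invertible derivative, so $F(\tau_1(w_1),\dots,\tau_n(w_n))$ has a surjective derivative in $w$. Its components, together with the anchors and suitable coordinates of $w$, form a $C^1$ chart. Setting the components of $F$ to zero in this chart moves $w$ by $O(\Phi(w))$. This proves property 3. ∎

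### 6.2 Periodic Algorithm

The periodic algorithm repeats one fixed sequence of SOLVE calls.

By transversality, any $k$ constraints mention at least $k$ parameters. Hall's theorem therefore matches each constraint $i$ to a distinct parameter $j(i)$ that it mentions. Hold the unmatched parameters at their anchors. Let $J$ be the Jacobi map, which simultaneously replaces each $z_{j(i)}$ by the output of SOLVE$(i,j(i))$. Let $A$ be its derivative at the origin.

Iterating $J$ may diverge, so we combine several iterates. Let $\bar h$ act on tuples by applying $\tau_j\big(h(\tau_j^{-1}a,\tau_j^{-1}b,\tau_j^{-1}c)\big)$ in coordinate $j$. For an integer polynomial $p(t)=\sum_i p_it^i$, define the following step.

```
STEP(z; p):
1  c = z
2  for i = 0, ..., deg p:
3      repeat |p_i| times:
4          if p_i > 0: c = h̄(J^(i+1)(z), J^i(z), c)
5          else:       c = h̄(J^i(z), J^(i+1)(z), c)
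6  return J(c)
```

PERIODIC starts at the anchors and applies STEP until every test passes at tolerance $\epsilon$.

**Theorem 3.** *Consider a coupled network in which every nonzero eigenvalue of $A$ is transcendental. For a suitable $p$, PERIODIC finds an $\epsilon$-solution within $O(\log(1/\epsilon))$ calls with constant probability. For a given constraint graph, the hypothesis holds for Lebesgue-almost every Jacobian of $F$ at the solution.*

*Proof.* The identities in Lemma 3 show that the derivative of $\bar h$ at the origin is $(a,b,c)\mapsto a-b+c$. The derivative of STEP is therefore $A\,(I-(I-A)p(A))$. Its eigenvalues are $\mu(1-(1-\mu)p(\mu))$, where $\mu$ ranges over the eigenvalues of $A$.

Let $E$ be the set of nonzero eigenvalues and let $e=|E|$. If $e=0$, take $p=0$. Otherwise, the real polynomials restricted to $E$ form a real algebra of dimension $e$, which contains $1/(1-t)$.

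By transcendence, the $e+1$ elements $1,t,\dots,t^e$ of this algebra are independent over $\mathbb Z$. The group they generate is therefore not discrete. So there are nonzero integer polynomials $v$ that are arbitrarily small on $E$. Such a $v$ vanishes nowhere on $E$, and hence $v,tv,\dots,t^{e-1}v$ is a basis of arbitrarily short vectors. It follows that integer polynomials are dense in the algebra. Choose $p$ so close to $1/(1-t)$ that the derivative of STEP has spectral radius less than $1$.

In a suitable norm, STEP now has Lipschitz constant less than $1$ on a fixed ball, uniformly over anchors near $0$. Since $I-A$ is invertible, $J$ has a fixed point that tends to $0$ with the anchors. This point is an exact solution. STEP fixes it because $\bar h(b,b,c)=c$. For anchors close enough to $0$, the iterates converge to it geometrically.

Finally, scaling all the blocks $\partial F_i/\partial z_j$ with $j\ne j(i)$ by a common factor scales $A$ by that factor. On each such ray, only countably many Jacobians violate the hypothesis. By Fubini's theorem, the exceptions have measure zero. ∎

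### 6.3 Multiscale Algorithm

Theorem 3 misses structured networks such as (2), where the samplers only add and subtract. The multiscale algorithm handles every coupled network by building small steps out of random seeds.

Let $o=\bar z_1$, and set

$$\theta=\frac1{8\Lambda^2},\qquad W=\Big(1+\frac{8\Lambda^4}{\theta}\Big)^d,\qquad q=\lceil8W\Lambda^2\rceil,\qquad \kappa=\frac{\theta}{12q}.$$

Take $R$ from Lemma 3 and put $\rho_k=2^{-k}R/(8q)$. Call the anchors *good* if they lie within $R/4$ of $0$ and $\Phi(o,\dots,o)\le\rho_0/\Lambda$. This event has constant probability.

**Definition 5.** A *stencil* at level $k$ is a list $S_k$ of at most $W$ samples of $z_1$, all within $2\Lambda^2\rho_k$ of $o$, such that every vector $v$ with $|v|\le\rho_k$ is within $\theta\rho_k$ of $a-o$ for some $a\in S_k$.

Since $2\Lambda^2\kappa\le\theta$, Lemma 3 gives

$$|y-w|\le\rho_k\ \Longrightarrow\ |y-h(a,o,w)|\le2\theta\rho_k\ \text{ for some }a\in S_k. \tag{5}$$

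To build $S_k$, we approach a fresh seed $\eta$ using the earlier stencils. The point $w$ that we reach leaves a small random offset $\eta-w$. Differences of these offsets supply the new stencil.

In the pseudocode, $L=\lceil\log_2(\rho_0/\epsilon)\rceil$, and $r$ is a sufficiently large constant multiple of $\log L$. A run is abandoned if a SOLVE call fails, a required choice does not exist, or a list exceeds $W$ entries.

```
CHASE(k):
1  η = SAMPLE(1); w = o
2  if Δ(η, o) > ρ_0/Λ: return None
3  for j = 0, ..., k−1:
4      draw T_j uniformly from [ρ_j/(4Λ), ρ_j/(2Λ)]
5      w = the first h(a,o,w), a ∈ S_j, with Δ(η, h(a,o,w)) ≤ T_j
6  return (η, w)

STENCIL(k):
1  S = [ ]
2  repeat r times:
3      (η, w) = CHASE(k); (η′, w′) = CHASE(k)
4      if either returned None: continue
5      c = o; repeat q times: c = h(w′, η′, h(η, w, c))
6      if Δ(c,o) ≤ 2Λρ_k and Δ(c,a) > θρ_k/(2Λ) for all a ∈ S:
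7          append c to S
8  return S

MULTISCALE(ε):
1  draw the anchors; w = (o, ..., o)
2  for k = 0, ..., L−1:
3      S_k = STENCIL(k)
4      w = any (h(a_1,o,w_1), ..., h(a_n,o,w_n)), a_j ∈ S_k,
           at which Φ ≤ ρ_(k+1)/Λ
5  return (τ_1(w_1), ..., τ_n(w_n))
```

Assume that the anchors are good and the earlier stencils are valid. If CHASE passes line 2, then $|\eta-w|\le\rho_0$. If $|\eta-w|\le\rho_j$ before step $j$, then (5) supplies a candidate with $\Delta\le2\Lambda\theta\rho_j=\rho_j/(4\Lambda)$, so some candidate is accepted. Any accepted candidate is within $\Lambda T_j\le\rho_{j+1}$ of $\eta$. Thus CHASE$(k)$ returns an offset $\xi=\eta-w$ with $|\xi|\le\rho_k$.

Stencil steps move a point by at most $\sum_j4\Lambda^2\rho_j\le q\rho_0$ in total. Line 5 of STENCIL moves $c$ by at most $4q\rho_0=R/2$. All points other than rejected seeds therefore stay where Lemma 3 applies.

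The remaining difficulty is that the offsets might cluster, so that their differences miss part of the ball. The random thresholds prevent this.

**Lemma 4.** *There is a constant $p_*>0$ with the following property. Fix good anchors, stencils $S_0,\dots,S_{k-1}$, and a vector $v$ with $|v|\le\rho_k$. One round of STENCIL$(k)$ produces $c$ with $|c-o-v|\le\theta\rho_k/3$ with probability at least $p_*$.*

*Proof.* Put $u=v/q$. Let $U$ be the ball of radius $\rho_0/(2\Lambda^2)$ around $o$. For $\eta\in U$, both $\eta$ and $\eta+u$ pass line 2 of CHASE. Compare their chases under the same thresholds.

Suppose they agree before step $j$. They then examine the same list of at most $W$ candidates, and each value of $\Delta$ differs by at most $\Lambda|u|$ between them. They can separate only if $T_j$ falls between such a pair of values. The probability that they ever separate is at most

$$\sum_{j<k}W\,\frac{\Lambda|u|}{\rho_j/(4\Lambda)}\le\frac{4W\Lambda^2|u|}{\rho_k}\le\frac12 .$$

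Let $\mathcal E$ be the event that $\eta\in U$ and the two chases agree. Its probability is at least $p_0=\operatorname{vol}U/(2\operatorname{vol}Z_1)$.

Partition the closed ball of radius $\rho_k$ into cells of diameter at most $\theta\rho_k/(6q)$. Their number $\nu$ can be chosen independent of $k$. For a cell $Q$, put $\pi_Q=\Pr[\mathcal E\text{ and }\xi\in Q]$. Then $\Pr[\xi\in Q]\ge\pi_Q$.

On $\mathcal E$, translating the seed by $u$ leaves $w$ unchanged and translates the offset by $u$. Seeds are uniform, so also $\Pr[\xi\in Q+u]\ge\pi_Q$. For the independent offsets $\xi,\xi'$ of one round, Cauchy–Schwarz gives

$$\Pr\Big[|\xi-\xi'-u|\le\frac{\theta\rho_k}{6q}\Big]\ge\sum_Q\pi_Q^2\ge\frac{p_0^2}{\nu}=:p_* .$$

By Lemma 3, $c-o$ is within $2q\kappa\rho_k=\theta\rho_k/6$ of $q(\xi-\xi')$. The claim follows. ∎

The constant $p_*$ does not depend on how the earlier stencils were made. This is why no loss accumulates from level to level.

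**Theorem 4.** *On every coupled network, MULTISCALE finds an $\epsilon$-solution with constant probability. Hence, with tests of adjustable tolerance,*
$$N(\epsilon)=O\big(\log^2(1/\epsilon)\,\log\log(1/\epsilon)\big).$$

*Proof.* Assume good anchors, and suppose that $S_0,\dots,S_{k-1}$ are stencils. The points kept by STENCIL$(k)$ lie within $2\Lambda^2\rho_k$ of $o$ and are separated by at least $\theta\rho_k/(2\Lambda^2)$. Comparing volumes shows that there are at most $W$ of them.

Fix a $(\theta\rho_k/6)$-net $V$ of the closed ball of radius $\rho_k$, with size independent of $k$. By Lemma 4, except with probability $|V|(1-p_*)^r\le1/(2L)$, each $v\in V$ has a round with $|c-o-v|\le\theta\rho_k/3$.

Such a $c$ is within $2\rho_k$ of $o$, so it passes the first test in line 6. It is then either kept or within $\theta\rho_k/2$ of a kept point. Since $\frac16+\frac13+\frac12=1$, the list is a stencil. Thus all $L$ lists are stencils with probability at least $1/2$.

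Now suppose $\Phi(w)\le\rho_k/\Lambda$ before iteration $k$, as holds for $k=0$. By Lemma 3, some zero $y$ of $\Phi$ is within $\rho_k$ of $w$. Applying (5) in each coordinate gives a candidate within $2\theta\rho_k$ of $y$. At that candidate, $\Phi\le2\Lambda\theta\rho_k\le\rho_{k+1}/\Lambda$. So line 4 succeeds and preserves the bound. At the end, $\Phi(w)\le\epsilon$.

Each chase makes $O(L)$ calls, and there are $2rL$ chases. Line 4 tests at most $W^n$ tuples per level. The total is $O(L^2\log L)$. ∎

Constraints other than $F_1$ and those on the paths $\tau_j$ enter this proof only through $\Phi$. The theorem therefore allows additional $C^1$ equality constraints of any codimension that have only tests, provided that the full Jacobian remains surjective.

PERIODIC and MULTISCALE depend on the network only through its graph and finitely many constants, which can be taken rational. We can run all choices side by side with restarts, giving the $i$th choice a $2^{-i}$ share of the calls (Levin 1973). This yields domain-independent algorithms with the same asymptotic bounds.

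**Corollary 1.** *When $d=1$, every network satisfying the standing assumptions has polylogarithmic cost, unless it is a loop of gain $-1$.*

*Proof.* Trees have constant cost, and Theorem 4 covers coupled networks. A loop has $M\ne1$. If also $M\ne-1$, then $f$ or $f^{-1}$ contracts near $0$, and $O(\log(1/\epsilon))$ laps suffice. ∎

### 6.4 Limits for Coupled Networks

For coupled networks in general, logarithmically many calls are necessary, and adjustable tolerance can make an exponential difference.

**Theorem 5.** *The network (2) has $N(\epsilon)\ge d\log_2(1/\epsilon)-O(1)$. If its SOLVE calls are extended to all of $\mathbb R^d$, so that they never fail, and its tests are available only at tolerance $\epsilon$, then $\Omega(\epsilon^{-d})$ calls are required.*

*Proof.* Draw an infinite sequence of seeds for each parameter in advance, and fix the algorithm's other random choices. An algorithm with $N$ calls is then a decision tree with at most $2^N$ leaves. Along a fixed path, every sample and every tested residual is a fixed integer combination of $x_*$ and the seeds. A combination with a nonzero seed coefficient has density bounded by a constant, independent of the coefficients.

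An $\epsilon$-solution has $|2u-x_*|\le4\epsilon$. For small $\epsilon$, this excludes integer multiples of $x_*$. The combination returned at any given leaf therefore succeeds with probability $O(\epsilon^d)$. A union bound over the leaves proves the first claim.

For the second claim, follow the path on which every test of a residual with a nonzero seed coefficient fails. All other calls have predetermined outcomes. The actual run leaves this path with probability $O(N\epsilon^d)$, and the output of this path succeeds with probability $O(\epsilon^d)$. ∎

## 7 Conclusion

For invertible, transversal networks, the absence of a sampling network does not by itself make conditional sampling expensive in $\epsilon$. With adjustable tests, every coupled network has polylogarithmic cost. Only loops can be harder, because their samplers cannot combine two samples. For hyperbolic loops that are affine or restricted near the solution, formula (1) gives the exact exponent, and no scheduling of the samplers can improve it.

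### 7.1 Future Work

For coupled networks, our bounds leave a gap between $\log(1/\epsilon)$ and $\log^2(1/\epsilon)\log\log(1/\epsilon)$. We have not determined the cost of loops with $d>1$ and an eigenvalue of modulus one. Our model also excludes parameters of unequal dimension, which arise with redundant arms and underactuated pushing. Finally, practical versions of the algorithms would need much better dependence on the length of the skeleton.
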